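\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\,\mathrm{d}}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{condH}{Condition H}
\newtheorem*{condP}{Condition P}
\newtheorem*{literature*}{Related literature}

\begin{document}

\title{Admit First, Test Later: Selection Efficiency and Societal Cost in Multi-Stage Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much effort must be wasted to select able candidates? We study this question over all multi-stage contests for a fixed number of positions. Abilities are private and i.i.d., abler agents have weakly lower costs on an arbitrary set of observable and repeatable tasks, costs add up across stages, and agents may quit. We show that every equilibrium can be replicated by conditional offers: winners are nominated first, and each then repeats one task until it is recognized. We find the least-cost contest and the exact cost-efficiency frontier for two classes of costs. If weaker agents' costs are convex transformations of abler agents' costs, one stage suffices, and a Vickrey auction in promised performance is the cheapest way to select the ablest, for every type at once. If the transformations are concave, then under a regularity condition the optimum is approached by repeating very easy tasks. For arbitrary costs, whenever some contest dissipates a fraction $D$ of the prizes, an explicit design selects at least as well and, in the limit, dissipates at most $D(1+\ln(1/D))$. This bound is asymptotically sharp as $D\to0$.

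{\bf Keywords:} selective contest, selection efficiency, effort cost, multi-stage contest, conditional offer
\end{abstract}

\section{Introduction}

Admission contests identify able candidates by asking for performances that weaker candidates find too costly. When preparation teaches little, this effort is a loss to society. The designer must therefore decide how much selection to buy, and how to buy it most cheaply.

Yan (2024) answers the first question for symmetric one-stage contests with a single pass/fail task. There the second question does not arise. The equilibrium cut-off determines both selection efficiency and societal cost, so all designs lie on one curve. The feasible part of the curve is traced out by ``blind-eye'' mechanisms, which recognize high effort only with some probability.

Actual designers have many more instruments. They can offer tasks of different kinds and difficulties, hold several rounds, eliminate candidates, give feedback, favor early leaders, and draw lots before or after effort is sunk. Yan sets multi-stage designs aside because they make contestants pay repeatedly. Whether they are in fact more wasteful, and what the best trade-off is when all these instruments are available, are the questions of this paper.

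The difficulty is that payoff equivalence fails unless the cost is a product of a function of ability and a function of the task. Two contests may select each type with the same probability at very different costs. Local incentive constraints are also not enough. A weak agent can pose as a much abler one, go along while the demands on her are light, and quit when they become heavy.

We keep Yan's objective and fixed quota, and allow any set of tasks on which costs are ordered by ability. The principal commits to a contest with any number of stages. Tasks are observable and repeatable, and costs add up across stages.

Our first result reduces this class of contests to a simple one. Every equilibrium outcome, including each type's expected cost, is also an outcome of a \emph{conditional-offer contest}. The principal nominates the winners on the basis of reports. Each nominee is given one task, which she repeats until a blind-eye examiner recognizes it. Losers never work. Binary actions and blind eyes are thus without loss of generality once they are applied after nomination and retakes are allowed.

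We then study an explicit design, the \emph{benchmark contest}. Each nominee is assigned a weaker benchmark type, and any task she performs is recognized with probability equal to its cost to the benchmark, capped at one. If any contest dissipates a fraction $D$ of the prizes, benchmark contests select at least as well and, in the limit, dissipate at most $D(1+\ln(1/D))$. The logarithm cannot be removed.

Our main result is that benchmark contests are exactly optimal for two broad classes of costs. In the first, weaker agents' costs are convex transformations of abler agents' costs, as when fatigue sets in sooner for those who need more hours. The optimal test then has one stage: the nominee must deliver the hardest performance her benchmark would accept. If the ablest agents are to be selected, this is a Vickrey auction in promised performance, which needs no knowledge of costs or of the prior. No contest with the same selection gives any type a lower expected cost. The second class contains multiplicative costs and, under a regularity condition, the opposite case of concave transformations, where very easy tasks should be repeated. In both classes the principal's optimal payoff is the expectation of an explicit concave envelope under a Beta distribution.

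\begin{literature*}
Besides Yan (2024), the closest work is Li and Qiu (2023). They study mechanisms with one round of costly signals, in which agents may walk away after a recommendation. They show that all-pay formats are welfare-optimal under increasing certainty equivalence, which for additively separable payoffs is our concave case. They also give a partial converse on when coordinating effort helps. We know of no earlier characterization of the optimal mechanism in the convex case, even with one round, or of the least-cost multi-stage contest in either case. Li and Qiu (2026) solve the one-round trade-off for linear falsification costs.

With multiplicative costs, the problem is one of money burning, solved by the ironing method of Myerson (1981); see Hartline and Roughgarden (2008), Condorelli (2012), and Chakravarty and Kaplan (2013). Our last step, optimization over selection rules, is of this kind and follows Kleiner, Moldovanu and Strack (2021). What is new is that the least cost is linear in the selection rule even though payoff equivalence fails. Frankel and Kartik (2026) measure the waste in separating equilibria, and Bernheim and Bodoh-Creed (2023) show that it can vanish when agents with different bliss points take many actions. Bodoh-Creed and Hickman (2018) and Krishna et al.\ (2022) study lotteries and pooling in admissions. Meyer (1991) studies multi-stage selection when outcomes are directly informative about ability.

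Several of our tools have antecedents. That risk can screen types with different risk attitudes is familiar from Maskin and Riley (1984), and Che and Gale (2006) compare standard auctions under nonlinear preferences. Our decomposition of a dynamic contest adapts the prevailing-charge argument of Weber (1992). Passing probabilities calibrated to the cost of imitation appear in Perez-Richet and Skreta (2022).
\end{literature*}

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:offer} proves the reduction to conditional offers. Section~\ref{sec:feasible} introduces benchmark contests and bounds the feasible set for arbitrary costs. Section~\ref{sec:optimal} derives the optimal contest, Section~\ref{sec:comparative} works through two examples, and Section~\ref{sec:conclusion} closes with the limits of the analysis.

\section{Model}\label{sec:model}

\subsection{The Contest}

A principal has $m$ identical prizes for $n$ risk-neutral agents, where $0<m<n$. Each agent values a prize at $1$ and privately knows her type $\theta\in\Theta=(0,1]$. Lower types are abler. Types are i.i.d.\ with mean $\mu$ and a c.d.f.\ $F$ that is continuous and strictly increasing on $[0,1]$.

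The set of \emph{tasks} $E$ is a complete separable metric space containing a null task $0$. A task may be a pass, a score, or a vector of scores in several subjects. Performing $e$ once costs type $\theta$ the amount $c(\theta,e)\ge0$.

\begin{assumption}\label{ass:cost}
The function $c$ is continuous and nondecreasing in $\theta$, with $c(\theta,0)=0$. For each $s\in\Theta$, some task $e$ satisfies $0<c(s,e)<1$.
\end{assumption}

The principal commits to a \emph{contest}, which runs in stages $k=1,2,\dots$. In each stage she exchanges private messages with the agents, and each agent then performs a task, which the principal observes. After any stage she may announce the end of the contest and award the prizes to $m$ distinct agents. Her moves may be random, may treat agents differently, and may depend on everything she has seen. This covers elimination, feedback, biases, lotteries and noisy grading. Message spaces are standard Borel, and all rules and strategies are Borel.

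\begin{assumption}\label{ass:add}
The null task is always available. An agent of type $\theta$ who performs $e_1,e_2,\dots$ receives $\mathbf 1[\text{selected}]-\sum_k c(\theta,e_k)$.
\end{assumption}

Thus an agent can quit at any time, losing only what she has already spent. Both assumptions are maintained throughout. An \emph{equilibrium} is a Bayesian Nash equilibrium in which every type best responds and, conditional on any type of any agent, the contest ends almost surely. It need not be symmetric. The principal may choose among equilibria.

\subsection{Principal's Problem}

In an equilibrium, let $Q_i(\theta)$ be the probability that agent $i$ of type $\theta$ is selected, $w_i(\theta)$ her expected total cost, and $U_i=Q_i-w_i\ge0$ her payoff. Write $Q$, $w$ and $U$ for the averages over $i$. We call $Q$ the \emph{selection rule} and $(Q,w)$ the \emph{outcome}.

\begin{definition}
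The \emph{selection efficiency}, \emph{societal cost} and \emph{dissipation} of an outcome are
\[
\eta=\frac{n}{m\mu}\int(\mu-\theta)Q(\theta)\D F(\theta),\qquad
C=\int w(\theta)\D F(\theta),\qquad D=\frac{nC}{m}.
\]
\end{definition}

The first two measures are those of Yan (2024). The third is the fraction of the prizes' value spent on effort. The principal maximizes $\eta-\lambda C$ for a given $\lambda>0$.

\section{The Conditional-Offer Property}\label{sec:offer}

An \emph{offer} is a pair $(e,p)\in E\times(0,1]$. Each time its holder performs $e$, the performance is recognized with probability $p$, and recognition secures a prize. She may retry as often as she likes, or give up. The offer $(0,1)$ is an exemption. Since the holder's problem is stationary, the offer is worth $(1-c(t,e)/p)^+$ to type $t$.

\begin{definition}
In a \emph{conditional-offer contest}, agents report their types and the principal nominates $m$ of them. Each nominee receives an offer drawn from a distribution that depends only on her identity and her report. Prizes that are given up go, as far as possible, to agents who were not nominated.
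\end{definition}

Because $n>m$, a nominee who alone gives up receives no prize.

\begin{lemma}\label{lem:offer}
Fix an equilibrium of any contest, an agent $i$ and a type $\theta$. There is a measure $\omega_{i\theta}$ on offers, Borel in $\theta$, that has total mass $Q_i(\theta)$, is concentrated on $\{c(\theta,e)\le p\}$, and satisfies
\begin{equation}\label{eq:offer}
\int\Bigl(1-\frac{c(t,e)}p\Bigr)^+\D\omega_{i\theta}\le U_i(t)\quad\text{for all }t\in\Theta,
\end{equation}
with equality at $t=\theta$.
\end{lemma}

\begin{proof}[Proof sketch]
Let every type imitate $\theta$ and quit optimally. Weaker types quit first. Attach to each task along the way a charge $p$, equal to its cost to the weakest type still present. The charges and the payoff that type $1$ obtains in this way add up in expectation to $Q_i(\theta)$. Each task can then be detached from the contest and turned into an offer with weight $p$. See Appendix~\ref{app:offer} for the full proof.
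\end{proof}

\begin{theorem}\label{thm:offer}
For every equilibrium of every contest, some conditional-offer contest has a truthful equilibrium with the same $Q_i(\theta)$ and $w_i(\theta)$ for all $i$ and $\theta$. In it, only selected agents exert effort.
\end{theorem}

\begin{proof}
The principal simulates the given equilibrium with the reported types and nominates its winners. A nominee $i$ who reported $\theta$ draws her offer independently from $\omega_{i\theta}/Q_i(\theta)$, or is exempt if $Q_i(\theta)=0$. Suppose the others report truthfully and complete their offers. Type $t$ who reports $\theta$ obtains at most the left side of \eqref{eq:offer}. By reporting truthfully and completing her offer she obtains $U_i(t)$, so this is a best response. She is then selected with probability $Q_i(t)$, and her cost is $Q_i(t)-U_i(t)$.
\end{proof}

We record what Lemma~\ref{lem:offer} implies for later use. Put $\hat c=\min\{c,1\}$. Let $\omega_\theta$ be the average of $\omega_{i\theta}$ over $i$, and let $V_\theta(t)$ be the average of the left side of \eqref{eq:offer}. Then $V_\theta$ is continuous by dominated convergence, $V_\theta\le U\le Q$, and
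\begin{equation}\label{eq:ic}
w(\theta)=\int\frac{c(\theta,e)}p\D\omega_\theta,\qquad
Q(\theta)-V_\theta(t)=\int\frac{\min\{c(t,e),p\}}p\D\omega_\theta\le\int\frac{\hat c(t,e)}p\D\omega_\theta.
\end{equation}
The truncation reflects the right to quit: no task can deter an imitator by more than the value of a prize.

\section{Benchmark Contests and the Feasible Set}\label{sec:feasible}

\begin{definition}
The \emph{separation cost} of type $\theta$ against type $s$ is
\[
r(\theta,s)=\inf\Bigl\{\frac{c(\theta,e)}{\hat c(s,e)}:c(s,e)>0\Bigr\}.
\]
We also set $r(\theta,\infty)=0$.
\end{definition}

By Assumption~\ref{ass:cost}, $r$ is nondecreasing in $\theta$ and nonincreasing in $s$, and $r(s,s)=1$.

Let $Z\sim\mathrm{Beta}(m,n-m)$, the law of the $m$-th smallest of $n-1$ independent uniform variables, and put $W(u)=\Pr(Z>u)$. Always selecting the $m$ ablest agents gives the \emph{assortative rule} $W\circ F$. A nonincreasing $Q:\Theta\to[0,1]$ is called \emph{feasible} if
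\begin{equation}\label{eq:border}
\int_0^sQ\D F\le\int_0^{F(s)}W(u)\D u\quad\text{for all }s,\text{ with equality at }s=1.
\end{equation}
This is the multi-prize form of the condition of Border (1991). Every equilibrium selection rule, monotone or not, satisfies \eqref{eq:border}, because no allocation gives more prizes to types below $s$ than the assortative one.

\begin{definition}
Let $Q$ be feasible, and put $\sigma(y)=\inf\{s\in\Theta:Q(s)<y\}$, with $\inf\varnothing=\infty$. In the \emph{benchmark contest} for $Q$, exactly $m$ agents are nominated, and an agent who reports $\theta$ is nominated with probability $Q(\theta)$. A nominee draws $y$ uniformly from $(0,Q(\theta))$ and is assigned the benchmark $s=\sigma(y)$. If $s=\infty$, she is exempt. Otherwise she performs tasks of her choice until one is recognized or she gives up, and task $e$ is recognized with probability $\hat c(s,e)$. Prizes that are given up are reassigned as before. The \emph{benchmark cost} of $Q$ is
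\begin{equation}\label{eq:wQ}
w^Q(\theta)=\int_0^{Q(\theta)}r(\theta,\sigma(y))\D y.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:bench}
Let $Q$ be feasible. If, for $\theta\le s$, the infimum defining $r(\theta,s)$ is attained by a Borel choice of task, then $(Q,w^Q)$ is an equilibrium outcome of the benchmark contest. In general, restricting each test to a growing finite list of tasks gives equilibrium outcomes with rule $Q$ whose costs decrease pointwise to $w^Q$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:bench}.
\end{proof}

Without payoff equivalence, we cannot presume that equilibrium selection rules are monotone. For an arbitrary rule $Q$, define
\[
\sigma_\theta(y)=\inf\{s\in(\theta,1]:Q(s)<y\},\qquad
\hat w(\theta)=\int_0^{Q(\theta)}r(\theta,\sigma_\theta(y))\D y.
\]
If $Q$ is nonincreasing, then $\hat w=w^Q$. The next lemma handles all other rules.

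\begin{lemma}\label{lem:iron}
For every equilibrium selection rule $Q$, there is a left-continuous feasible rule $\bar Q$ with at least the same selection efficiency such that $\int w^{\bar Q}\D F\le\int\zeta\D F$ for every Borel function $\zeta\ge\hat w$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:iron}.
\end{proof}

\begin{theorem}\label{thm:log}
Let $(Q,w)$ be an equilibrium outcome of any contest, with dissipation $D$. The bounds below are read as $0$ when $w(\theta)=0$ or $D=0$, respectively.
\begin{enumerate}
\item If $Q$ is nonincreasing, then $w^Q(\theta)\le w(\theta)\bigl(1+\ln(Q(\theta)/w(\theta))\bigr)$ for every $\theta$. If in addition $Q$ takes only two values, then $w^Q\le w$.
\item For any $Q$, the outcome $(\bar Q,w^{\bar Q})$ has at least the same selection efficiency and has dissipation at most $D(1+\ln(1/D))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $y<Q(\theta)$ with $s=\sigma_\theta(y)<\infty$. There are types $t$ arbitrarily close to $s$ with $V_\theta(t)\le Q(t)<y$, so $V_\theta(s)\le y$. Since $c(\theta,e)\ge r(\theta,s)\hat c(s,e)$ for every task, \eqref{eq:ic} gives
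\begin{equation}\label{eq:onestep}
w(\theta)\ge r(\theta,\sigma_\theta(y))\,(Q(\theta)-y).
\end{equation}
This also holds when $\sigma_\theta(y)=\infty$. As $r(\theta,\sigma_\theta(y))\le1$ and $w\le Q$,
\[
\hat w(\theta)\le\int_0^{Q(\theta)}\min\Bigl\{1,\frac{w(\theta)}z\Bigr\}\D z
=w(\theta)\Bigl(1+\ln\frac{Q(\theta)}{w(\theta)}\Bigr).
\]
If $Q$ is nonincreasing with two values, $\sigma(y)$ is constant between them and infinite below them. Letting $y$ decrease to the lower value in \eqref{eq:onestep} completes part 1. The last displayed expression is jointly concave in $(w,Q)$, and $\int Q\D F=m/n$. Jensen's inequality and Lemma~\ref{lem:iron} give part 2.
\end{proof}

\begin{corollary}
The assortative rule can be implemented at arbitrarily small societal cost if and only if $r(\theta,s)=0$ for all $\theta<s$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:bench}, part 1 of Theorem~\ref{thm:log} and Jensen's inequality, this is possible exactly when $\int w^Q\D F=0$ for $Q=W\circ F$. This rule is continuous and strictly decreasing. By the monotonicity of $r$, the integral vanishes exactly when $r(\theta,s)=0$ for all $\theta<s$.
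\end{proof}

\begin{example}[The bound is asymptotically sharp]\label{ex:sharp}
Let $n=2$ and $m=1$, let $F$ be uniform, and write $a=1-\theta$. Take $E=[0,1]$ and $c(\theta,e)=\delta e+(e-a)^+$ with $0<\delta<1$. If the higher performance wins, then $e=a$ is an equilibrium, since it maximizes $e-\delta e-(e-a)^+$. Selection is assortative and $D=\delta$. No essentially different feasible rule is as efficient.

For $s>\theta$, the ratio $c(\theta,e)/c(s,e)$ is smallest at $e=a$, so $r(\theta,s)\ge\delta a/(\delta a+s-\theta)$. Hence $w^Q(\theta)=\int_\theta^1r(\theta,s)\D s\ge\delta a\ln(1+1/\delta)$. The benchmark contest dissipates at least $\delta\ln(1+1/\delta)$, and the ratio of this to the bound in Theorem~\ref{thm:log} tends to $1$ as $\delta\to0$.
\end{example}

\section{Optimal Contest}\label{sec:optimal}

In Example~\ref{ex:sharp}, each type separates best on a task of intermediate difficulty that is special to her. We now show that benchmark contests lose nothing when the hardest tasks separate best, or when the easiest do.

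Call the costs \emph{one-dimensional} if $E=[0,\infty)$, each $c(\theta,\cdot)$ is strictly increasing and unbounded, and $c(\cdot,e)$ is strictly increasing for $e>0$. In that case, let $\bar e(s)$ solve $c(s,\bar e(s))=1$. It is the hardest performance that type $s$ would deliver for a sure prize.

\begin{condH}
The costs are one-dimensional and, for all $\theta<s$, $c(s,\cdot)$ is a convex function of $c(\theta,\cdot)$.
\end{condH}

Under Condition H, $c(\theta,e)/c(s,e)$ is nonincreasing in $e$, so
\begin{equation}\label{eq:rH}
r(\theta,s)=c(\theta,\bar e(s))\quad\text{for }\theta\le s.
\end{equation}
The benchmark test then has a single stage: deliver $\bar e(s)$ and be admitted. For smooth costs with $c_e>0$, the convexity requirement says that $c_{ee}/c_e$ is nondecreasing in $\theta$ (Pratt, 1964). For instance, it holds if performance $e$ takes $\ell=\theta e$ hours and the disutility of hours $\psi$ has nondecreasing $\ell\psi''(\ell)/\psi'(\ell)$.

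\begin{condP}
There is a continuous $g:\Theta\to(0,\infty)$ with $r(\theta,s)=g(\theta)/g(s)$ for all $\theta\le s$.
\end{condP}

Condition P holds for multiplicative costs $c(\theta,e)=g(\theta)\kappa(e)$. These include the binary model of Yan (2024) when the cost of high effort is continuous and below $1$. It also holds for one-dimensional costs when $c(s,\cdot)$ is a \emph{concave} function of $c(\theta,\cdot)$ for all $\theta<s$, provided that $g(\theta)=\lim_{e\downarrow0}c(\theta,e)/c(1,e)$ is positive and continuous. Indeed, $c(\theta,e)/c(s,e)$ is then nondecreasing in $e$, so the infimum defining $r$ is approached as $e\downarrow0$.

The key step is that, under either condition, a type's cost function lies above a nonnegative combination of weaker types' truncated cost functions, with no slack on the benchmark tests. Put $\hat r=\min\{r,1\}$.

\begin{lemma}\label{lem:span}
Assume Condition H or P. For any types $\theta<s_1<\dots<s_k$, there are $\nu_1,\dots,\nu_k\ge0$ with $\sum_j\nu_j\le1$ such that
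\begin{align}
\textstyle\sum_j\nu_j\,\hat c(s_j,e)&\le c(\theta,e)&&\text{for all }e\in E,\label{eq:span1}\\
\textstyle\sum_j\nu_j\,\hat r(s_j,s_i)&=r(\theta,s_i)&&\text{for }i=1,\dots,k.\label{eq:span2}
\end{align}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:span}.
\end{proof}

\begin{theorem}\label{thm:exact}
Assume Condition H or P, and let $(Q,w)$ be an equilibrium outcome of any contest.
\begin{enumerate}
\item If $Q$ is nonincreasing, then $w(\theta)\ge w^Q(\theta)$ for every type $\theta$.
\item For any $Q$, the outcome $(\bar Q,w^{\bar Q})$ has at least the same selection efficiency and at most the same societal cost.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Use $\nu_j$ as the multiplier on the constraint that type $s_j$ should not gain by imitating $\theta$ with the option to quit. By \eqref{eq:span1}, this bounds the payoff of $\theta$ in terms of the payoffs of weaker types. By \eqref{eq:span2}, benchmark payoffs satisfy the same relation with equality. Induction from the weakest type completes the comparison. See Appendix~\ref{app:exact} for the full proof.
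\end{proof}

In the \emph{Vickrey contest}, each agent bids a performance level. The $m$ highest bidders are admitted on condition that they deliver the highest losing bid.

\begin{corollary}
Under Condition H, bidding $\bar e(\theta)$ and delivering when nominated is an ex post equilibrium of the Vickrey contest. It selects assortatively, and no equilibrium of any contest with the assortative rule has a lower $w(\theta)$ at any type.
\end{corollary}

\begin{proof}
Let $s$ be the $m$-th ablest of the other agents' types. Nomination is worth $(1-c(\theta,\bar e(s)))^+$, which is positive exactly when $\theta<s$. Bidding $\bar e(\theta)$ is therefore optimal whatever $s$ is. Since $\Pr(s>t)=W(F(t))$, the variable $s$ has the law of $\sigma(y)$ for $y$ uniform on $(0,1)$. By \eqref{eq:rH} the expected cost is \eqref{eq:wQ}, and Theorem~\ref{thm:exact} applies.
\end{proof}

The convexity in Condition H is what makes these one-stage tests optimal.

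\begin{proposition}\label{prop:nec}
Let the costs be one-dimensional and, for $e>0$, three times continuously differentiable with $c_e>0$. Suppose $\partial_\theta(c_{ee}/c_e)<0$ at $(\theta_0,\bar e(\theta_0))$ for some $\theta_0\in(0,1)$. Then, for some feasible rule, requiring $\bar e(s)$ from each nominee with benchmark $s$ has a strictly higher societal cost than another one-stage contest with the same rule.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

Changing the value of a prize rescales $c$. This leaves $c_{ee}/c_e$ unchanged and can move $\bar e(\theta_0)$ to any positive level. Within this smooth class, the tests $\bar e(s)$ are therefore optimal for all feasible rules and all prize values if and only if Condition H holds.

It remains to choose the selection rule. Define $R:[0,1]\to\mathbb R$ by $R(1)=0$ and
\begin{equation}\label{eq:R}
R(F(s))=\int_0^s\Bigl[\frac n{m\mu}(\mu-\theta)-\lambda\,r(\theta,s)\Bigr]\D F(\theta),\qquad 0\le s<1.
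\end{equation}
This is the principal's net gain per unit of selection probability reserved for types below $s$. The value $R(1)=0$ corresponds to probability granted to everyone without a test. Let $\bar R$ be the smallest concave function above $R$.

\begin{theorem}\label{thm:frontier}
Assume Condition H or P. Over all equilibria of all contests,
\[
\sup\,(\eta-\lambda C)=\E[\bar R(Z)],\qquad Z\sim\mathrm{Beta}(m,n-m).
\]
The supremum is the payoff of the outcome $(Q^*,w^{Q^*})$, where $Q^*$ is the left-continuous version of the following rule: rank agents by type, but rank at random those whose quantiles $F(\theta)$ lie in the same component of $\{R<\bar R\}$. It is attained by a one-stage contest under Condition H, and it is also attained when costs are multiplicative.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:frontier}.
\end{proof}

The principal can randomize publicly over contests, so the set of attainable pairs $(C,\eta)$ is convex. As $\lambda$ varies, Theorem~\ref{thm:frontier} therefore determines the efficient frontier of its closure.

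\begin{corollary}
Assume Condition H or P. Assortative selection is strictly suboptimal for every $\lambda>0$. A pure lottery is optimal if and only if $R\le0$.
\end{corollary}

\begin{proof}
Both conditions give $r>0$ on $\Theta^2$, so $R(1-)<0$, while $\bar R\ge0$. Hence $R<\bar R$ on an interval. By Theorem~\ref{thm:exact} and \eqref{eq:ERP}, assortative selection yields at most $\E[R(Z)]<\E[\bar R(Z)]$. A pure lottery yields $0$, and $\E[\bar R(Z)]=0$ exactly when $R\le0$.
\end{proof}

\section{Comparative Statics}\label{sec:comparative}

Consider first the specification of Yan (2024): a single costly task, $F(\theta)=\theta^\alpha$, and cost $\gamma\theta^{\alpha\epsilon}$, where $\alpha,\epsilon>0$ and $0<\gamma<1$. Condition P holds, and \eqref{eq:R} becomes
\[
R(u)=\frac nm\,u\,(1-\beta-u^{1/\alpha})\quad\text{for }u<1,\qquad\text{where }\beta=\frac{m\lambda}{n(1+\epsilon)}.
\]
If $\beta\ge1$, a pure lottery is optimal. Otherwise, since $R$ is strictly concave on $[0,1)$, the envelope $\bar R$ follows $R$ up to the point $F(s^*)$ where the tangent passes through $(1,0)$. This gives
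\[
s^*+\frac{s^*\bigl(1-(s^*)^\alpha\bigr)}\alpha=1-\beta.
\]
The optimal contest ranks the types below $s^*$ exactly and fills any remaining positions by lottery. The left side increases from $0$ to $1$, so $s^*$ falls with $\lambda$ and $m/n$ and rises with $\epsilon$.

The optimal payoff does not depend on $\gamma$. By contrast, a symmetric one-stage contest with cut-off $s$ has $\eta=\frac nm\gamma s^{(\epsilon+1)\alpha}(1-s)$ (Yan, 2024), which vanishes as $\gamma\to0$. When the prize is large relative to the cost of the task, those contests can hardly select at all. Retakes remove this limit.

Our second example concerns the timing of the lottery. Let $F$ be uniform, fix $s\in(0,1)$, and let $c(\theta,e)=e+K^2(\theta/s)^Ke^2$ with $K>0$. Condition H holds. Suppose the principal selects uniformly among types below $s$, turning to the others only if there are too few. Fix $m$ and let $n\to\infty$. The gap $d_n$ between the two groups' selection probabilities satisfies $nd_ns/m\to1$.

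If agents take a pass/fail test before the lottery, the standard $e_n$ must solve $c(s,e_n)=d_n$. Then $e_n\to0$ and $c(\theta,e_n)/c(s,e_n)\to1$, so dissipation tends to $1$. If the lottery comes first, as in the benchmark contest, dissipation tends to
\[
\E[c(\theta,\bar e(s))\mid\theta<s]\le\frac1K+\frac1{K+1},
\]
because $\bar e(s)\le1/K$. The same selection can thus consume almost all of the prizes' value or almost none of it. A lottery held after the test dilutes the stakes, and so forces the principal to use easy tasks on which all types have similar costs.

\section{Conclusion}\label{sec:conclusion}

When costs are ordered by ability and add up across stages, every contest is equivalent to nominating the winners first and testing them afterwards. Under Condition H or P, the cheapest test is one on which a weaker benchmark type just breaks even, and the trade-off between selection and cost reduces to a concave envelope. Extra stages cannot help when the hardest tasks separate best. When the easiest tasks do, extra stages allow those tasks to be used at high stakes.

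For other costs we obtain an exact reduction and a logarithmic bound, but no closed form for the frontier. Our results also rely on the principal's commitment and her choice of equilibrium. They do not cover preparation that carries over between stages, or scores that reveal ability beyond the task an agent chooses to perform.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bernheim, B. D., \& Bodoh-Creed, A. L. (2023). Pervasive signaling. \emph{Theoretical Economics, 18}, 163--196.
\item Bodoh-Creed, A. L., \& Hickman, B. R. (2018). College assignment as a large contest. \emph{Journal of Economic Theory, 175}, 88--126.
\item Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach. \emph{Econometrica, 59}, 1175--1187.
\item Chakravarty, S., \& Kaplan, T. R. (2013). Optimal allocation without transfer payments. \emph{Games and Economic Behavior, 77}, 1--20.
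\item Che, Y.-K., \& Gale, I. (2006). Revenue comparisons for auctions when bidders have arbitrary types. \emph{Theoretical Economics, 1}, 95--118.
\item Condorelli, D. (2012). What money can't buy: Efficient mechanism design with costly signals. \emph{Games and Economic Behavior, 75}, 613--624.
\item Frankel, A., \& Kartik, N. (2026). How wasteful is signaling? arXiv:2601.14454.
\item Hartline, J. D., \& Roughgarden, T. (2008). Optimal mechanism design and money burning. \emph{Proceedings of the 40th ACM Symposium on Theory of Computing}, 75--84.
\item Kleiner, A., Moldovanu, B., \& Strack, P. (2021). Extreme points and majorization: Economic applications. \emph{Econometrica, 89}, 1557--1593.
\item Krishna, K., Lychagin, S., Olszewski, W., Siegel, R., \& Tergiman, C. (2022). Pareto improvements in the contest for college admissions. NBER working paper.
\item Li, Y., \& Qiu, X. (2023). Mechanism design under costly signaling: The value of non-coordination. arXiv:2302.09168, revised version.
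\item Li, Y., \& Qiu, X. (2026). Allocating resources under strategic misrepresentation. arXiv:2603.04173.
\item Maskin, E., \& Riley, J. (1984). Optimal auctions with risk averse buyers. \emph{Econometrica, 52}, 1473--1518.
\item Meyer, M. A. (1991). Learning from coarse information: Biased contests and career profiles. \emph{Review of Economic Studies, 58}, 15--41.
\item Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research, 6}, 58--73.
\item Perez-Richet, E., \& Skreta, V. (2022). Test design under falsification. \emph{Econometrica, 90}, 1109--1142.
\item Pratt, J. W. (1964). Risk aversion in the small and in the large. \emph{Econometrica, 32}, 122--136.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics, 36}, 423--439.
\item Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance, 16}, 8--37.
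\item Weber, R. (1992). On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability, 2}, 1024--1033.
\item Yan, P. (2024). Balancing selection efficiency and societal costs in selective contests. arXiv preprint, September 2024.
\end{list}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:offer}}\label{app:offer}

Fix the other agents' strategies, and let $i$ follow the strategy of type $\theta$. Let $T$ be the last stage, $X$ the indicator that $i$ is selected, and $e_k$ her task in stage $k$, with $e_k=0$ for $k>T$. Let $\mathcal F_k$ be her information when she has chosen $e_k$ but not yet performed it. On $\{T<k\}$, this includes $T$ and $X$. Conditional expectations are computed from Borel regular conditional distributions, so everything below is Borel in $\theta$. Because types are independent, any type that follows this strategy faces the same process.

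\textbf{The value of imitation.} For a horizon $N$ and a type $t$, define
\[
v^N_{N+1}(t)=X\,\mathbf 1[T\le N],\qquad
v^N_k(t)=\bigl(\E[v^N_{k+1}(t)\mid\mathcal F_k]-c(t,e_k)\bigr)^+\quad(k\le N).
\]
These functions take values in $[0,1]$ and are continuous and nonincreasing in $t$. Type $t$ secures at least $\E[v_1^N(t)]$ by imitating $\theta$ and quitting at the first stage where the expression in parentheses is negative, or after stage $N$. Hence $\E[v^N_1(t)]\le U_i(t)$.

For $N'>N$ and $k\le N+1$, backward induction gives
\[
0\le v_k^{N'}(t)-v_k^N(t)\le\Pr(T>N\mid\mathcal F_k).
\]
Since $T$ is almost surely finite, $v_k^N$ almost surely converges uniformly in $t$ to a continuous nonincreasing function $v_k$. The limits satisfy $v_k=X$ for $k>T$, and
\[
v_k=h_k^+,\qquad\text{where }h_k(t)=\E[v_{k+1}(t)\mid\mathcal F_k]-c(t,e_k).
\]
Moreover, $V(t):=\E[v_1(t)]\le U_i(t)$. Write $v_k=h_k+h_k^-$, take expectations at $t=\theta$, and sum over $k$. This gives
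\[
V(\theta)=Q_i(\theta)-w_i(\theta)+\sum_k\E[h_k(\theta)^-].
\]
Therefore $V(\theta)=U_i(\theta)$, and $h_k(\theta)\ge0$ almost surely for all $k$.

\textbf{The charges.} Define $s_0=1$ and
\[
s_k=\max\{t\le s_{k-1}:h_k(t)\ge0\},\qquad p_k=c(s_k,e_k).
\]
Then $s_k$ is $\mathcal F_k$-measurable and $s_k\ge\theta$. Together with $h_k(s_k)\ge0$, this gives $c(\theta,e_k)\le p_k\le1$.

For every $u\le s_{k-1}$ we have $v_k(u)=h_k(u\wedge s_k)$. This is clear if $u\le s_k$. If $s_k<u\le s_{k-1}$, then $v_k(u)=0$, and $h_k(s_k)=0$ by continuity. Put $\Delta_k(t)=v_k(t\wedge s_{k-1})-v_k(s_{k-1})$. Then
\[
\Delta_k(t)=h_k(t\wedge s_k)-h_k(s_k)=\E[\Delta_{k+1}(t)\mid\mathcal F_k]+\bigl(p_k-c(t,e_k)\bigr)^+.
\]
The variables $\Delta_k(t)$ lie in $[0,1]$ and vanish for $k>T$. Taking expectations and summing over $k$ yields
\begin{equation}\label{eq:decomp}
V(t)=V(1)+\E\sum_k\bigl(p_k-c(t,e_k)\bigr)^+.
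\end{equation}

\textbf{The offers.} For a Borel set $B$ of offers, let
\[
\omega_{i\theta}(B)=V(1)\,\mathbf 1[(0,1)\in B]+\E\sum_kp_k\,\mathbf 1[(e_k,p_k)\in B].
\]
This measure is concentrated on $\{c(\theta,e)\le p\}$. By \eqref{eq:decomp}, the left side of \eqref{eq:offer} equals $V(t)$. Evaluating \eqref{eq:decomp} at $t=\theta$ shows that the total mass is $V(\theta)+w_i(\theta)=Q_i(\theta)$. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

\textbf{Nomination.} Condition \eqref{eq:border} says that the law of $Q(\theta)$ precedes the law of $W(F(\theta))$ in the convex order. Strassen's (1965) theorem states that, for two laws so ordered, some Markov kernel carries the first to the second and has mean $x$ at almost every $x$. Redefine the kernel as the point mass at $x$ wherever its mean is not $x$.

Give an agent who reports $\theta$ an independent score drawn from the kernel at $Q(\theta)$, and nominate the $m$ highest scores. Against truthful opponents, a score $W(u)$ is exceeded by each of them with probability $u$, so it is nominated with probability $W(u)$. The report $\theta$ is therefore nominated with probability equal to its mean score, $Q(\theta)$.

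\textbf{Incentives.} In the test with benchmark $s$, each attempt costs type $t$ at least $r(t,s)$ times its probability of recognition. The test is thus worth at most $(1-r(t,s))^+$ to her. For $t\le s$, repeating a minimizing task attains this value. Reporting $\theta$ gives her at most
\[
\int_0^{Q(\theta)}\bigl(1-r(t,\sigma(y))\bigr)^+\D y.
\]
For $y>Q(t)$ we have $\sigma(y)\le t$, and the integrand is zero. For $y\le Q(t)$ we have $\sigma(y)\ge t$, and $r(t,\sigma(y))\le1$. So it is optimal to report truthfully and complete the test, at expected cost $w^Q(t)$.

\textbf{Finite lists.} Fix a dense sequence in $E$. In the test with benchmark $s$, allow only those of its first $N$ terms with $c(s,e)>0$, together with its first term with $0<c(s,e)<1$. Such a term exists by Assumption~\ref{ass:cost}. Let $r_N(t,s)$ be the minimum of $c(t,e)/\hat c(s,e)$ over this list. It is at most $1$ for $t\le s$ and at least $1$ for $t\ge s$, so the preceding argument applies with $r_N$ in place of $r$. The ratio is continuous on the open set $\{e:c(s,e)>0\}$, so $r_N\downarrow r$. Dominated convergence completes the proof. \qed

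\subsection{Proof of Lemma~\ref{lem:iron}}\label{app:iron}

Let $G(F(s))=\int_0^sQ\D F$, and let $\bar G$ be the smallest concave function above $G$ on $[0,1]$. Let $\bar Q(\theta)$ be the left derivative of $\bar G$ at $F(\theta)$. Since $G$ is nondecreasing and $1$-Lipschitz, $\bar Q$ takes values in $[0,1]$. It is nonincreasing and left-continuous. It is feasible because $Q$ satisfies \eqref{eq:border} and $u\mapsto\int_0^uW$ is concave. Integration by parts shows that replacing $Q$ with $\bar Q$ raises $\eta$ by $\frac n{m\mu}\int_0^1(\bar G-G)(F(\theta))\D\theta\ge0$.

Let $J=\{s\in[0,1]:G(F(s))=\bar G(F(s))\}$. This set is closed and contains $0$ and $1$. We have $Q=\bar Q$ almost everywhere on $J$, and $\bar Q$ is constant on each component $(a,b)$ of the complement. If $z\in J$ and $z<1$, then $\int_z^s(Q-\bar Q)\D F\le0$ for all $s>z$. Hence
\begin{equation}\label{eq:touch}
\text{there are types }s>z\text{ arbitrarily close to }z\text{ with }Q(s)\le\bar Q(s).
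\end{equation}

Let $\bar\sigma(y)=\inf\{s:\bar Q(s)<y\}$. Suppose that $y<\bar Q(\theta)$ and $z=\bar\sigma(y)$ is finite. Then $z\ge\theta$, and $z<1$ by left-continuity. Also $z\in J$, because $\bar Q$ is not locally constant at $z$. By \eqref{eq:touch}, $\sigma_\theta(y)\le z$. Thus
\begin{equation}\label{eq:compare}
r(\theta,\sigma_\theta(y))\ge r(\theta,\bar\sigma(y))\quad\text{for all }y<\bar Q(\theta).
\end{equation}
It follows that $\hat w\ge w^{\bar Q}$ almost everywhere on $J$. The same inequality holds on a component of the form $(a,1)$, since $w^{\bar Q}=0$ there.

Now let $\theta$ lie in a component $(a,b)$ with $b<1$. For $y>\bar Q(\theta)$, \eqref{eq:touch} at $z=b$ gives $\sigma_\theta(y)\le b$, so $r(\theta,\sigma_\theta(y))\ge r(\theta,b)$. For $y<\bar Q(\theta)$ we have $\bar\sigma(y)\ge b$, so $r(\theta,\bar\sigma(y))\le r(\theta,b)$. Combine \eqref{eq:compare} with the first fact if $Q(\theta)\ge\bar Q(\theta)$, and with the second otherwise. In both cases,
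\[
\hat w(\theta)\ge w^{\bar Q}(\theta)+r(\theta,b)\bigl(Q(\theta)-\bar Q(\theta)\bigr).
\]
The function $r(\cdot,b)$ is nonnegative and nondecreasing, and $\int_t^b(Q-\bar Q)\D F=(\bar G-G)(F(t))\ge0$ for all $t\in[a,b]$. The last term therefore has a nonnegative integral over $(a,b)$. Replacing $\hat w$ with $\zeta$ and integrating over $J$ and all components proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:span}}\label{app:span}

For $i=1$, \eqref{eq:span2} reads $\sum_j\nu_j=r(\theta,s_1)\le1$. It therefore suffices to find nonnegative weights satisfying \eqref{eq:span1} and \eqref{eq:span2}.

Under Condition P, take $\nu_1=r(\theta,s_1)$ and all other weights zero. Then \eqref{eq:span1} follows from the definition of $r$, and \eqref{eq:span2} from $r(\theta,s_1)r(s_1,s_i)=r(\theta,s_i)$.

Under Condition H, index tasks by $z=c(\theta,e)$ and write $c(s_j,e)=\varphi_j(z)$. Each $\varphi_j$ is convex and strictly increasing, with $\varphi_j(0)=0$. Put $z_j=c(\theta,\bar e(s_j))=r(\theta,s_j)$ and $z_{k+1}=0$. Then $z_1>\dots>z_k>0$ and $\varphi_j(z_j)=1$. On the interval $I_i=[z_{i+1},z_i]$, we have $\varphi_j\le1$ for $j\le i$ and $\varphi_j\ge1$ for $j>i$.

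Let $a_{ji}>0$ be the slope of the chord of $\varphi_j$ over $I_i$. By convexity, $a_{ji}\le a_{j,i-1}$ for $i\ge2$. Define $\nu_1,\dots,\nu_k$ successively by
\[
\sum_{j\le i}\nu_ja_{ji}=1,\qquad i=1,\dots,k.
\]
Then $\nu_1>0$ and, by induction,
\[
\nu_ia_{ii}=1-\sum_{j<i}\nu_ja_{ji}\ge1-\sum_{j<i}\nu_ja_{j,i-1}=0.
\]

Let $\Phi(z)=\sum_j\nu_j\min\{\varphi_j(z),1\}$. It vanishes at $0$ and has chord slope $1$ over each $I_i$. Hence $\Phi(z_i)=z_i$ for all $i$, which is \eqref{eq:span2} by \eqref{eq:rH}. Moreover, $\Phi$ is convex on each $I_i$ and constant on $[z_1,\infty)$. Hence $\Phi(z)\le z$ everywhere, which is \eqref{eq:span1}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We show that $w\ge\hat w$ in every equilibrium. This gives part 1 directly, and part 2 by Lemma~\ref{lem:iron} with $\zeta=w$.

\textbf{Finite chains.} We claim that for all types $\theta=s_0<s_1<\dots<s_k$ and all numbers $y_j\ge Q(s_j)$, $j=0,\dots,k$,
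\begin{equation}\label{eq:chain}
U(\theta)\le y_0-\sum_{i=1}^kr(\theta,s_i)\,d_i,\qquad\text{where }d_i=y_{i-1}-y_i.
\end{equation}
For $k=0$, this follows from $U\le Q$. Let $k\ge1$, and assume the claim for shorter chains. For $j\ge1$, apply it to $s_j<\dots<s_k$. Since $\hat r(s_j,s_i)=1$ for $i\le j$,
\[
U(s_j)\le y_j-\sum_{i>j}r(s_j,s_i)\,d_i=y_0-\sum_{i=1}^k\hat r(s_j,s_i)\,d_i.
\]
Take the weights from Lemma~\ref{lem:span}. By \eqref{eq:ic}, \eqref{eq:span1} and $V_\theta\le U$,
\[
w(\theta)\ge\sum_j\nu_j\bigl(Q(\theta)-U(s_j)\bigr).
\]
Using $U=Q-w$ and $\sum_j\nu_j\le1$, we obtain
\[
U(\theta)\le\Bigl(1-\sum_j\nu_j\Bigr)Q(\theta)+\sum_j\nu_jU(s_j)
\le y_0-\sum_{i=1}^kd_i\sum_j\nu_j\,\hat r(s_j,s_i).
\]
By \eqref{eq:span2}, this is \eqref{eq:chain}. The claim extends to $\theta<s_1\le\dots\le s_k$, because the terms belonging to a repeated type telescope.

\textbf{Passing to the limit.} Fix $\theta$ and $N$, and put $y_j=Q(\theta)(1-j/N)$ for $j=0,\dots,N$. The indices $j\ge1$ with $\sigma_\theta(y_j)<\infty$ form an initial segment $\{1,\dots,k\}$, possibly empty. Given $\varepsilon>0$, choose for each of them a type $t_j>\theta$ with $Q(t_j)<y_j$ and $t_j<\sigma_\theta(y_j)+\varepsilon$. Put $s_j=\min\{t_j,\dots,t_k\}$. Then $\theta<s_1\le\dots\le s_k$, $Q(s_j)\le y_j$, and $s_j\le t_j$. So \eqref{eq:chain} gives
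\[
w(\theta)\ge\frac{Q(\theta)}N\sum_{j=1}^kr(\theta,t_j).
\]
Under either condition, $r(\theta,\cdot)$ is continuous on $[\theta,1]$. Letting $\varepsilon\to0$ yields
\[
w(\theta)\ge\frac{Q(\theta)}N\sum_{j=1}^Nr(\theta,\sigma_\theta(y_j)).
\]
The right side is a Riemann sum of a bounded monotone function, and it converges to $\hat w(\theta)$ as $N\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Choose $s_0<s_1<s_2<1$ so close to $\theta_0$ that $c_{ee}/c_e$ is strictly decreasing in $\theta$ on $[s_0,s_2]\times I$, where $I=[\bar e(s_2),\bar e(s_1)]$. On $I$, the function $c(t,\cdot)$ is then a strictly convex function of $c(s_1,\cdot)$ for $t\in[s_0,s_1)$, and a concave one for $t\in(s_1,s_2]$.

Let $Q$ be the left-continuous step function with mean $m/n$ that falls by $d>0$ at each of $s_1$ and $s_2$. It is feasible for small $d$, since $u\mapsto\int_0^uW$ is strictly concave. The contest that requires $\bar e(s)$ against benchmark $s$ has a truthful equilibrium, by the argument in Appendix~\ref{app:bench}. In it, a report $\theta\le s_1$ leads to each of the offers $(\bar e(s_1),1)$ and $(\bar e(s_2),1)$ with probability $d$.

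Let $\tilde e\in I$ solve $2c(s_1,\tilde e)=c(s_1,\bar e(s_1))+c(s_1,\bar e(s_2))$. Allow an agent, when making such a report, to replace both offers with $(\tilde e,1)$. By Jensen's inequality, types in $(s_1,s_2]$ do not gain from this option. Types above $s_2$ do not gain either, since $c(t,\tilde e)>1$ for them. All types $t\le s_1$ complete their offers under either option, so the selection rule is unchanged. Those in $[s_0,s_1)$ strictly lower their expected cost by taking the new option, and no type's cost rises. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

By Theorem~\ref{thm:exact} and Proposition~\ref{prop:bench}, it suffices to maximize the payoff of $(Q,w^Q)$ over left-continuous feasible rules. For such a rule, let $Y$ be uniform on $(0,1)$ and put $P=F(\sigma(Y))$, with $F(\infty)=1$. By left-continuity, $P=1$ exactly when $\sigma(Y)=\infty$. Since
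\[
\{\sigma(Y)>\theta\}\subseteq\{Y\le Q(\theta)\}\subseteq\{\sigma(Y)\ge\theta\},
\]
we have $Q(\theta)=\Pr(P>F(\theta))$ for all but countably many $\theta$. Fubini's theorem and \eqref{eq:wQ} give
\begin{equation}\label{eq:ERP}
\eta-\lambda C=\E[R(P)].
\end{equation}

The function $R$ is continuous on $[0,1)$, and $R(1-)\le0=R(1)$, so it is bounded and upper semicontinuous. Hence $\bar R$ is continuous, the set $\{R=\bar R\}$ is closed and contains $0$ and $1$, and $\bar R$ is affine on each component of its complement.

Condition \eqref{eq:border} says that $\E[\min\{P,u\}]\le\E[\min\{Z,u\}]$ for all $u$, with $\E[P]=\E[Z]$. Thus $P$ is a mean-preserving spread of $Z$, and
\[
\E[R(P)]\le\E[\bar R(P)]\le\E[\bar R(Z)].
\]

To attain the bound, set $P^*=Z$ when $R(Z)=\bar R(Z)$. When $Z$ lies in a component $(a,b)$ of $\{R<\bar R\}$, set $P^*=b$ with probability $(Z-a)/(b-a)$ and $P^*=a$ otherwise. Then $\E[R(P^*)]=\E[\bar R(Z)]$. For almost every $u$ outside the components, $\Pr(P^*>u)=W(u)$. For $u$ in a component $(a,b)$,
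\[
\Pr(P^*>u)=\frac1{b-a}\int_a^bW(v)\D v.
\]
These are the selection probabilities under $Q^*$. So $Q^*$ is feasible, and by \eqref{eq:ERP} the outcome $(Q^*,w^{Q^*})$ has payoff $\E[\bar R(Z)]$.

Finally, this outcome is itself an equilibrium outcome whenever the first part of Proposition~\ref{prop:bench} applies. Under Condition H, the minimizing task is $\bar e(s)$, which is recognized at the first attempt. With multiplicative costs, any task with $0<c(s,e)<1$ is minimizing. \qed

\end{document}
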